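\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\widetilde{\mathbb{L}}}
\newcommand{\A}{\mathrm{A}}
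\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step-#1:} \emph{#2}}

\begin{document}

\title[HJB equations for SCBF equations with rough noise]{Hamilton-Jacobi-Bellman equation and viscosity solutions for convective Brinkman-Forchheimer equations with rough additive Wiener and L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of the stochastic convective Brinkman-Forchheimer (SCBF) equations
\[
\mathrm{d}Y+\left[-\mu\Delta Y+(Y\cdot\nabla)Y+\alpha Y+\beta|Y|^{r-1}Y+\nabla\mathfrak p\right]\mathrm{d}t=f(t,a)\dd t+\mathrm{d}L,\qquad \nabla\cdot Y=0,
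\]
on $\T^d$, $d\geq2$. Here $\mu,\alpha,\beta>0$, either $r>3$ or $r=3$ with $4\beta\mu>1$, the controlled force is bounded in $\mathrm L^2$, and $L$ is a centred, square integrable, distribution-valued L\'evy process. We assume that the stochastic convolution of $L$ with the Stokes semigroup has all moments in $\mathrm L^{r+1}$. For costs whose continuity and growth match the regularity of the noise, we prove a comparison principle and show that the value function is the unique viscosity solution of the integro-differential Hamilton-Jacobi-Bellman equation. Viscosity solutions are defined through cylindrical test functions and a Lyapunov function which replaces the $\mathrm H^1$-norm.

For spatially homogeneous Wiener noise with covariance $\Q$, our assumption is Dalang's condition $\Tr((\I-\Delta)^{-1}\Q)<\infty$, whereas the theorem of Gautam and Mohan requires $\Tr((\I-\Delta)\Q)<\infty$. Dalang's condition is optimal: without it, the state equation has no solution with an integrable absorption term. For such noise, enstrophy minimization is covered as soon as $\Tr\Q<\infty$, and this is also necessary.
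\end{abstract}

\keywords{Convective Brinkman-Forchheimer equations, viscosity solutions, Hamilton-Jacobi-Bellman equations, rough noise, L\'evy noise}
\subjclass[2020]{Primary 49L25, 93E20; Secondary 35R15, 60H15, 76D55}

\maketitle
\tableofcontents

\section{Introduction}
The question addressed in this article is how rough the noise in a damped Navier-Stokes flow can be if the Hamilton-Jacobi-Bellman (HJB) equation is still to characterize the value function of a control problem. We find the exact threshold for spatially homogeneous Wiener noise. The same proof applies to noise with jumps.

\subsection{The model}
Let $\T^d=(\R/2\pi\mathbb Z)^d$ with $d\geq2$; the length of the period plays no role. The velocity $Y$ and the pressure $\mathfrak p$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
\mathrm{d}Y+\left[-\mu\Delta Y+(Y\cdot\nabla)Y+\alpha Y+\beta|Y|^{r-1}Y+\nabla\mathfrak p\right]\mathrm{d}s&=f(s,a(s))\dd s+\mathrm{d}L(s),\\
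\nabla\cdot Y=0,\qquad Y(t)&=y,
\end{aligned}
\right.
\end{equation}
in $(t,T)\times\T^d$. The process $a(\cdot)$ is the control, $L$ is a L\'evy process, and $\mu,\alpha,\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients. Throughout the paper,
\begin{equation}\label{range}
r>3,\qquad\text{or}\qquad r=3\ \text{ and }\ 4\beta\mu>1.
\end{equation}

\subsection{The HJB equation}
We minimize $\E\big[\int_t^T\ell(Y(s),a(s))\dd s+g(Y(T))\big]$. Let $\A$, $\mathcal B$ and $\mathcal C$ be the Stokes, convection and absorption operators. The associated HJB equation is
\begin{equation}\label{HJB}
\left\{
\begin{aligned}
&u_t+\cI u-\langle\mu\A y+\alpha y+\mathcal B(y)+\beta\mathcal C(y),\D u\rangle+F(t,y,\D u)=0,\\
&u(T,y)=g(y),
\end{aligned}
\right.
\end{equation}
where $F(t,y,\pi)=\inf_{a\in\U}\{(f(t,a),\pi)+\ell(y,a)\}$ and
\begin{equation}\label{gen}
\cI u(y)=\frac12\Tr(\Q\D^2u(y))+\int\big[u(y+e)-u(y)-\langle e,\D u(y)\rangle\big]\,\Pi(\mathrm de).
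\end{equation}
Here $\Q$ is the covariance of the Gaussian part of $L$, and $\Pi$ is its L\'evy measure. The standard example is \emph{enstrophy minimization}, in which $\ell(y,a)=\|\nabla y\|_{\mathrm L^2}^2+\frac12\|a\|_{\mathrm L^2}^2$, $g(y)=\|y\|_{\mathrm L^2}^2$, and $\U$ is a closed ball in $\mathrm L^2$.

\subsection{Literature survey}
\subsubsection{Viscosity solutions}
We refer to \cite{CIL} for the finite-dimensional theory and to \cite{FGS} for Hilbert spaces. Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} solved the HJB equation of the periodic 2D stochastic Navier-Stokes equations for Wiener noise with $\Tr((\I+\A)\Q)<\infty$. Under the same condition, Gautam and Mohan \cite[Theorem 6.1]{GM} proved that the value function is the unique viscosity solution of \eqref{HJB} with $\Pi=0$. Their range is $r>3$ for $d=2$, $3<r<5$ for $d=3$, and $r=3$ with $2\beta\mu\geq1$ for $d\in\{2,3\}$. They later treated the deterministic problem \cite{GM2,GM4} and large deviations for trace class noise \cite{GM3}.

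Viscosity solutions for cylindrical noise and Lipschitz nonlinearities appear in \cite{GRS}. Linear Kolmogorov equations of fluid models are studied in \cite{HL}, and integro-differential equations in Hilbert spaces in \cite{SZ1,SZ2}.

\subsubsection{Other notions of solution}
For non-degenerate noise, the smoothing of the transition semigroup gives mild solutions of HJB equations. See \cite{DD} for the Navier-Stokes equations, \cite{Ce} for reaction-diffusion systems, and \cite{MSS} for 2D flows with jumps. In \cite{GM5}, a stationary integro-differential HJB equation for the SCBF equations is solved in the $\mathrm L^2$ space of the invariant measure, for $\Tr((\I+\A)\Q)<\infty$ and $r\leq5$ if $d=3$. The state equation with rough Gaussian noise is studied in \cite{KM}.

\subsection{Comparison with the work \texorpdfstring{\cite{GM}}{of Gautam and Mohan} and our contribution}
The main results are Theorems \ref{main} and \ref{sharp}. Assume \eqref{range}, let $f$ be bounded in $\mathrm L^2$ and uniformly continuous in time, and let $Z_0$ be the stochastic convolution of $L$ with the Stokes semigroup. We show that the value function is the unique viscosity solution of \eqref{HJB}, in the sense of Definition \ref{visc} and within a growth class, in two settings. The exact conditions on the costs are in Hypothesis \ref{hypcost}.
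\begin{itemize}
\item[(A)] $Z_0(1)$ has all moments in $\mathrm H^{\sigma_0,r+1}$, where $0<\sigma\leq1$ and $\sigma<\sigma_0$. The state space is then $\mathrm H^\sigma$, and the costs may have any polynomial growth in that space. The case $\sigma=1$ contains the hypotheses of \cite[Theorem 6.1]{GM}.
\item[(B)] $Z_0(1)$ has all moments in $\mathrm H^\sigma\cap\mathrm L^{r+1}$, where $0\leq\sigma\leq1$. The running cost may grow like $\|y\|_{\mathrm H^\sigma}^2+\|y\|_{\mathrm L^{r+1}}^{r+1}$. The terminal cost is continuous and of polynomial growth in $\mathrm L^2$ if $\sigma>0$, and in a negative Sobolev space if $\sigma=0$. The state space is adapted to the noise.
\end{itemize}
The noise may be degenerate. For homogeneous Wiener noise, the assumption in (B) with $\sigma=0$ is Dalang's condition \cite{Da}. Table \ref{tab} compares the hypotheses.

\begin{table}[ht]
\small
\begin{tabular}{|l|c|c|}
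\hline
&\cite[Theorem 6.1]{GM}&Theorems \ref{main} and \ref{sharp}\\
\hline
Additive noise&Wiener&Wiener or L\'evy\\
\hline
Homogeneous Wiener noise&$\Tr((\I+\A)\Q)<\infty$&$\Tr((\I+\A)^{-1}\Q)<\infty$ (optimal)\\
\hline
The same, enstrophy cost&$\Tr((\I+\A)\Q)<\infty$&$\Tr\Q<\infty$ (optimal)\\
\hline
$\Q=(\I+\A)^{-\gamma}$&$\gamma>\frac d2+1$&$\gamma>\frac d2-1$ (optimal)\\
\hline
$r>3$&$d=2$, or $d=3$ and $r<5$&all $d\geq2$\\
\hline
$r=3$&$2\beta\mu\geq1$&$4\beta\mu>1$\\
\hline
Force bounded in&$\mathrm H^1$&$\mathrm L^2$\\
\hline
\end{tabular}
\smallskip
\caption{Hypotheses for unique solvability of the HJB equation. The admissible costs depend on the regularity of the noise.}\label{tab}
\end{table}

Thus the noise may be two derivatives rougher than in \cite{GM}. In two dimensions it may be arbitrarily close to space-time white noise. The extension to jumps is posed as a problem in \cite[Subsection 1.6]{GM}, and Theorem \ref{main} settles it for additive noise under the above moment conditions.

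\subsection{Difficulties, strategies and approaches}
The proofs in \cite{GSS,GM} use the test functions $(1+\|y\|_{\mathrm H^1}^2)^m$ and $\|y-x\|_{\mathrm L^2}^2$. If $\Tr\Q=\infty$, the operator $\cI$ is infinite on both, so the definition of solution has to change. Weaker norms are not a remedy, because the monotonicity of the absorption term is tied to the $\mathrm L^2$ pairing. We use three devices.

First, we replace the $\mathrm H^1$-norm by an infimal convolution $\Lambda$ of an energy and a resolvent of the linear Ornstein-Uhlenbeck process. Subtracting that process is classical \cite{Fl}, and splitting the initial datum into a rough part and a finite energy part is used for Lyapunov estimates in \cite{HZ}. By estimating spatial increments, we obtain a dissipation term $\Theta$ which bounds the high frequencies of the state in $\mathrm L^{r+1}$, to the full power $r+1$.

Second, we double only finitely many Fourier modes. This destroys monotonicity, but the defect is a small multiple of $\Theta$, which the viscosity inequalities absorb. The reduction to finite dimensions by partial suprema is due to Lions \cite{Li}. Replacing the action of the equation on $\Lambda$ by a one-sided bound follows \cite{CL,FK}; see also \cite{CKT} for cylindrical test functions.

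Third, we touch the subsolution and the supersolution by translates of almost the same function, so that the terms containing $\cI$ cancel. This is a variant, for translation invariant operators, of the nonlocal maximum principles in \cite{JK,BI}.

\subsection{Future scopes in this direction}
The argument uses periodicity and additive noise. It does not cover $r<3$, noise without enough moments, or renormalized equations beyond Dalang's condition. The constant $4$ in \eqref{range} is the one in the regularity theorem of Hajduk and Robinson \cite{HR}, and we do not claim that it is optimal.

\subsection{Organization of the paper}
Section \ref{sec2} fixes the notation and proves a perturbed monotonicity inequality. Section \ref{sec3} describes the control problem, and Section \ref{sec4} constructs $\Lambda$ and $\Theta$. Dynamic programming and comparison are proved in Section \ref{sec5}, and the main theorems in Section \ref{sec6}. The appendices contain the finite-dimensional maximum principle and examples of admissible noise.

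\section{Functional framework}\label{sec2}

\subsection{Function spaces}
Put $p:=r+1\geq4$. All vector fields below are real, periodic and divergence free. For $b\in\R$, let $\V_b$ be the space with norm $\|(\I-\Delta)^{b/2}y\|_{\mathrm L^2}$. We write $\V=\V_1$ and $\HH=\V_0$, and denote the norm and inner product of $\HH$ by $\|\cdot\|$ and $(\cdot,\cdot)$. The space $\LL^\rho$ carries the Lebesgue norm $\|\cdot\|_\rho$, and $\HH^{b,p}$ carries the norm $\|(\I-\Delta)^{b/2}y\|_p$.

We fix $\sigma\in[0,1]$ and $n_0\geq0$, and set
\[
\G:=\V_\sigma\cap\LL^p,\qquad \|y\|_{\G}:=\|y\|_{\V_\sigma}+\|y\|_p,\qquad \lambda(y):=\|y\|_{\V_\sigma}^2+\|y\|_p^p.
\]
The ambient space is $\V_-:=\V_{-n_0-2}$, with norm $\|\cdot\|_-$. \emph{Topological notions refer to $\V_-$ unless another space is named.} The norms of the subspaces above, extended by $+\infty$, are lower semicontinuous on $\V_-$.

Let $P_N$ be the projection onto the Fourier modes with $\max_i|k_i|\leq N$. Its range is $\HH_N$, and $P_N^\perp:=\I-P_N$. By the theorem of M.~Riesz, the $P_N$ are uniformly bounded on $\LL^\rho$ for $1<\rho<\infty$ and converge strongly to the identity. We write $\delta_hy:=y(\cdot+h)-y$.

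\subsection{Linear operator}
Let $\A=-\Delta$, $\cA:=\mu\A+\alpha\I$ and $S(t):=e^{-t\cA}$. The operator $S(t)$ is the convolution with a positive kernel of mass at most one. It is therefore a contraction for each of the norms above.

\subsection{Bilinear and nonlinear operators}
For $y\in\LL^p$, we define $\cN(y)=\mathcal B(y)+\beta\mathcal C(y)$ by
\[
\langle\cN(y),\phi\rangle:=-\int_{\T^d}(y\otimes y):\nabla\phi+\beta\int_{\T^d}|y|^{r-1}y\cdot\phi,\qquad\phi\in\V\cap\LL^p.
\]
The next lemma extends the usual monotonicity inequality. The test field need not equal $y-x$, and no derivative of $y$ or $x$ appears.

\begin{lemma}\label{key}
There are $\kappa,C>0$ such that, for all $y,x\in\LL^p$ and $\phi\in\V\cap\LL^p$,
\begin{align*}
\langle\cA\phi+\cN(y)-\cN(x),\phi\rangle&\geq\kappa\big(\|\phi\|_{\V}^2+\|y-x\|_p^p\big)-C\|\phi\|^2\\
&\quad-C(1+\|y\|_p+\|x\|_p)^{p-2}\|y-x-\phi\|_p^2.
\end{align*}
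\end{lemma}

\begin{proof}
Define pointwise
\[
e=y-x-\phi,\quad c=|y|^{r-1}y-|x|^{r-1}x,\quad w=|y|^{r-1}+|x|^{r-1},\quad\Sigma=y\otimes y-x\otimes x,
\]
and $\mathsf m=c\cdot(y-x)$. Then
\begin{equation}\label{pointw}
\mathsf m=\tfrac12w|y-x|^2+\tfrac12(|y|^{r-1}-|x|^{r-1})(|y|^2-|x|^2)\geq\tfrac12w|y-x|^2\geq2^{1-r}|y-x|^p.
\end{equation}
Let $\theta\in(0,\frac12)$. Since $|c|\leq rw|y-x|$, the inequalities of Young and H\"older give
\begin{equation}\label{absorb}
\int c\cdot\phi=\int\mathsf m-\int c\cdot e\geq(1-\theta)\int\mathsf m-C_\theta(\|y\|_p+\|x\|_p)^{p-2}\|e\|_p^2.
\end{equation}
The matrix $\Sigma$ is symmetric. Since $\nabla\cdot\phi=0$, the symmetric part of $\nabla\phi$ has $\mathrm L^2$-norm $\|\nabla\phi\|/\sqrt2$. Hence
\begin{equation}\label{convec}
\Big|\int\Sigma:\nabla\phi\Big|\leq(1-\theta)\mu\|\nabla\phi\|^2+\frac1{8(1-\theta)\mu}\int|\Sigma|^2.
\end{equation}

We claim that, for $\theta$ small enough,
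\begin{equation}\label{sigma}
\frac{|\Sigma|^2}{8(1-\theta)\mu}\leq(1-2\theta)\beta\,\mathsf m+C|y-x|^2.
\end{equation}
For $r>3$, this follows from $|\Sigma|\leq(|y|+|x|)|y-x|$, Young's inequality and \eqref{pointw}. For $r=3$, it follows from $4\beta\mu>1$ and the identity
\[
2\mathsf m-|\Sigma|^2=(|y|^2-y\cdot x)^2+(|x|^2-y\cdot x)^2.
\]
To finish, combine \eqref{pointw}--\eqref{sigma} with $\|y-x\|^2\leq2\|\phi\|^2+C\|e\|_p^2$.
\end{proof}

\section{Controlled SCBF equations}\label{sec3}

\subsection{The noise}
Let $L$ be a centred, square integrable L\'evy process in $\V_{-n_0}$. Its stochastic convolution
\[
Z_0(t):=\int_0^tS(t-\tau)\dd L(\tau)=L(t)-\int_0^t\cA S(t-\tau)L(\tau)\dd\tau
\]
has c\`adl\`ag paths in $\V_-$. We use one of two conditions, of which the second is stronger:
\begin{itemize}
\item[(N)] $\E\|Z_0(1)\|_{\G}^q<\infty$ for all $q<\infty$;
\item[(N$_+$)] $\sigma>0$ and, for some $\sigma_0>\sigma$, $\E\|Z_0(1)\|_{\HH^{\sigma_0,p}}^q<\infty$ for all $q<\infty$.
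\end{itemize}
The operator $\cI$ will only act on functions of $P_Ny$. On these it is the generator of the finite-dimensional L\'evy process $P_NL$, and only $P_N\Q P_N$ enters \eqref{gen}.

\subsection{Admissible class}
Let $\U$ be a complete separable metric space. For $t\in[0,T]$, we realize $L(\cdot)-L(t)$ as the coordinate process on the space $\Omega_t$ of c\`adl\`ag paths on $[t,T]$ which start from zero. The class $\mathscr U_t$ consists of the $\U$-valued processes that are progressively measurable for the coordinate filtration. For Wiener noise, this is the canonical formulation described in \cite[Subsection 5.1]{GM}. The following assumption is always in force.

\begin{hypothesis}\label{hypf}
The map $f:[0,T]\times\U\to\HH$ is bounded and continuous. There is a modulus $\omega_f$ such that $\|f(t,a)-f(s,a)\|\leq\omega_f(|t-s|)$ for all $t,s,a$.
\end{hypothesis}

\subsection{Abstract formulation}
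\begin{definition}\label{defsol}
Let $y\in\V_-$ and $a\in\mathscr U_t$. A \emph{solution} of \eqref{model} is a process $Y$, adapted to the completed filtration, such that almost every path is c\`adl\`ag in $\V_-$, belongs to $\mathrm L^p(t,T;\LL^p)$, and satisfies
\begin{equation}\label{state}
P_NY(s)=P_Ny+\int_t^sP_N\big[f(\tau,a(\tau))-\cA Y(\tau)-\cN(Y(\tau))\big]\dd\tau+P_N(L(s)-L(t))
\end{equation}
for all $N$ and all $s\in[t,T]$.
\end{definition}

Uniqueness holds path by path. Indeed, let $Y_1,Y_2$ be two such paths with the same data, and let $\phi=P_N(Y_1-Y_2)$. Lemma \ref{key} gives
\[
\frac{\mathrm d}{\mathrm ds}\|\phi\|^2\leq C\|\phi\|^2+C(1+\|Y_1\|_p+\|Y_2\|_p)^{p-2}\|P_N^\perp(Y_1-Y_2)\|_p^2.
\]
The last term tends to zero in $\mathrm L^1(t,T)$ as $N\to\infty$, so $Y_1=Y_2$ by Gronwall's inequality. Existence is part of Proposition \ref{construct}.

\subsection{Stochastic optimal control problem}
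The cost and the value function are
\[
J(t,y;a):=\E\bigg[\int_t^T\ell(Y(s),a(s))\dd s+g(Y(T))\bigg],\qquad\cV(t,y):=\inf_{a\in\mathscr U_t}J(t,y;a).
\]

\begin{hypothesis}\label{hypcost}
The function $\ell:\G\times\U\to\R$ is Borel, and the family $\{\ell(\cdot,a)\}_{a\in\U}$ is equicontinuous at each point of $\G$ for the norm of $\G$. Moreover, one of the following holds for some $C,k\geq0$.
\begin{itemize}
\item[(A)] The noise satisfies (N$_+$), the function $g$ is weakly sequentially continuous on $\V_\sigma$, and
\[
|g(y)|\leq C(1+\|y\|_{\V_\sigma}^k),\qquad|\ell(y,a)|\leq C(1+\|y\|_{\V_\sigma}^k+\lambda(y)).
\]
\item[(B)] The noise satisfies (N). For some $b\in[-1,0]$ with $b<\sigma$, the function $g$ is norm continuous on $\V_b$, and
\[
|g(y)|\leq C(1+\|y\|_{\V_b}^k),\qquad|\ell(y,a)|\leq C(1+\|y\|_{\V_b}^k+\lambda(y)).
\]
\end{itemize}
\end{hypothesis}
The costs of enstrophy minimization satisfy the conditions in (B) with $\sigma=1$ and $b=0$.

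\section{Energy estimates and continuous dependence results}\label{sec4}
We first isolate the properties of the energy that the HJB theory needs.

\begin{definition}\label{gauge}
A \emph{gauge} is a pair of lower semicontinuous functions $\Lambda:\V_-\to[1,\infty]$ and $\Theta:\V_-\to[0,\infty]$ with the following properties.
\begin{itemize}
\item[(G1)] $\Lambda(0)<\infty$, and $\Lambda(y)\geq c\|y\|_{\V_{-1}}^{2m}$ for some $c>0$ and $m>p/2$.
\item[(G2)] $\lambda(y)\leq C\Theta(y)$ and $\lambda(P_N^\perp y)\leq\epsilon_N\Theta(y)$, where $0<\epsilon_N\to0$.
\end{itemize}
We put $\X:=\{\Lambda<\infty\}$ and $\Xi:=\Lambda+\Theta$. The pair is a \emph{Lyapunov gauge} if, in addition:
\begin{itemize}
\item[(G3)] There is $K\geq1$ such that, for all $t\in[0,T]$, $y\in\X$ and $a\in\mathscr U_t$, the solution $Y$ exists and
\[
\E\Lambda(Y(s))+\E\int_t^s\Theta(Y(\tau))\dd\tau\leq e^{K(s-t)}\Lambda(y),\qquad s\in[t,T].
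\]
\end{itemize}
\end{definition}

For $\Psi\in\{\Lambda,\Xi\}$, we write $G\leq o(\Psi)$ if for every $\eta>0$ there is $C_\eta$ with $G\leq\eta\Psi+C_\eta$, uniformly in any further variables.

\begin{lemma}\label{basic}
Let $(\Lambda,\Theta)$ be a gauge.
\begin{itemize}
\item[(i)] The sublevel sets of $\Lambda$ and $\Xi$ are compact, and $\|P_N^\perp y\|_-\leq CN^{-1}\Lambda(y)$.
\item[(ii)] The topologies of $\V_-$ and $\G$ agree on the sublevel sets of $\Xi$, and $\lambda\leq o(\Xi)$.
\item[(iii)] If $\Xi(y),\Xi(x)<\infty$ and $\phi=P_N(y-x)$, then, with $C$ independent of $N$,
\begin{equation}\label{defect}
-\langle\cA(y-x)+\cN(y)-\cN(x),\phi\rangle\leq C\|\phi\|^2+C\epsilon_N^{2/p}\big(\Xi(y)+\Xi(x)\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (G1) and the embedding $\V_{-2}\subset\V_-$.

By (G2), $P_N^\perp y\to0$ in $\G$ uniformly on each sublevel set of $\Xi$, which gives the first assertion of (ii). The second follows from
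\[
\lambda(y)\leq C\epsilon_N\Theta(y)+C_N\big(1+\|y\|_{\V_{-1}}^p\big)
\]
and $2m>p$.

For (iii), put $R=\Xi(y)+\Xi(x)$. Then $(1+\|y\|_p+\|x\|_p)^{p-2}\leq CR^{1-2/p}$ and $\|P_N^\perp(y-x)\|_p^2\leq C(\epsilon_NR)^{2/p}$. Now apply Lemma \ref{key}.
\end{proof}

\begin{proposition}\label{construct}
Let $m>p/2$ and $q:=pm$.
\begin{itemize}
\item[(i)] Assume \textup{(N$_+$)} and $q(\sigma_0-\sigma)>2$. Then there is a Lyapunov gauge for which $\Lambda(y)$ is comparable to $(1+\|y\|_{\V_\sigma}^2)^m$.
\item[(ii)] Assume \textup{(N)}. Let $b\in[-1,0]$ satisfy $q(\sigma-b)>2$, and let $\mathcal K$ be a compact subset of $\HH$. Then there is a Lyapunov gauge such that $\V\cup\mathcal K\subset\X$, $\Lambda(y)\geq c\|y\|_{\V_b}^{2m}$, and the sublevel sets of $\Lambda$ are compact in $\V_b$.
\end{itemize}
In both cases the gauge is given by \eqref{Lambda} and \eqref{Theta} below.
\end{proposition}

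\begin{proof}
\step{I}{Choice of norms.}
We choose $\iota\in\{0,1\}$ and an absolutely continuous measure $\nu$ on $\{|h|\leq1\}$ which has infinite mass and satisfies $\int|h|^2\nu(\mathrm dh)<\infty$. For $\rho\in\{2,p\}$, put
\[
[z]_\rho^2:=\|z\|_\rho^2+\int\|\delta_hz\|_\rho^2\,\nu(\mathrm dh)+\iota\sum_{i=1}^d\|\partial_iz\|_\rho^2.
\]
Then $[v]_2=\|M^{1/2}v\|$, where $M$ is the Fourier multiplier
\[
M(k)=1+\int|e^{ik\cdot h}-1|^2\,\nu(\mathrm dh)+\iota|k|^2\leq C(1+|k|^2).
\]
The Riemann-Lebesgue lemma gives $\liminf_{|k|\to\infty}M(k)\geq2\nu(|h|>\eps)$ for each $\eps>0$. Hence $M(k)\to\infty$.

We also choose a space $\K$ whose norm is lower semicontinuous on $\V_-$ and contracted by $S(t)$, and for which
\begin{equation}\label{Kprop}
[z]_p\leq C\|z\|_{\K},\qquad\K\subset\V_\sigma\text{ compactly},\qquad\E\|Z_0(1)\|_{\K}^q<\infty.
\end{equation}

In case (i), take $\K=\HH^{\sigma_0,p}$. If $\sigma<1$, take $\iota=0$ and $\nu=|h|^{-d-2\sigma}\mathrm dh$. If $\sigma=1$, take $\iota=1$ and $\nu=|h|^{-d-1}\mathrm dh$. Then $[\cdot]_2$ is equivalent to the norm of $\V_\sigma$. The first property in \eqref{Kprop} follows from $\|\delta_hz\|_p\leq C|h|^{\min\{\sigma_0,1\}}\|z\|_{\K}$, and the other two are clear.

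In case (ii), translations are strongly continuous on $\G$. By dominated convergence and the compactness of $\mathcal K$, there are $0<h_j\leq2^{-j}$ such that
\[
\big(\E\|\delta_hZ_0(1)\|_{\G}^q\big)^{1/q}+\sup_{y\in\mathcal K}\|\delta_hy\|\leq2^{-j}\qquad\text{for }|h|\leq h_j.
\]
Let $\nu$ be the sum over $j\geq1$ of the uniform probability measures on $\{|h|\leq h_j\}$. Take $\iota=0$ and
\[
\|z\|_{\K}^2:=\|z\|_{\G}^2+\int\|\delta_hz\|_{\G}^2\,\nu(\mathrm dh).
\]
Then $[z]_p\leq\|z\|_{\K}$. The embedding in \eqref{Kprop} is compact because $\|M^{1/2}z\|_{\V_\sigma}\leq\|z\|_{\K}$. The moment bound follows from Minkowski's inequality in $\mathrm L^{q/2}(\Omega)$. Note also that $[y]_2<\infty$ for $y\in\V\cup\mathcal K$.

\step{II}{The function $\Lambda$.}
Define
\begin{equation}\label{Lambda}
\begin{aligned}
\Gamma(z)&:=\int_0^\infty e^{-\tau}\,\E\|S(\tau)z+Z_0(\tau)\|_{\K}^q\dd\tau,\\
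\Lambda(y)&:=\inf_{y=v+z}\big\{(1+[v]_2^2)^m+\Gamma(z)\big\}.
\end{aligned}
\end{equation}
The variable $Z_0(t+\tau)$ is the sum of the centred variable $S(t)Z_0(\tau)$ and an independent copy of $Z_0(t)$. By the inequalities of Jensen and Minkowski, the function $t\mapsto(\E\|Z_0(t)\|_{\K}^q)^{1/q}$ is therefore nondecreasing and subadditive. It grows at most linearly, so $\Gamma(0)<\infty$. By Fatou's lemma, $\Gamma$ is lower semicontinuous.

Let $\sigma_*=\sigma_0$ in case (i) and $\sigma_*=\sigma$ in case (ii), so that $\K\subset\V_{\sigma_*}$. For $0<\tau\leq1$, Jensen's inequality gives
\[
\Gamma(z)\geq e^{-1}\int_0^\tau\|S(s)z\|_{\K}^q\dd s\geq c\,\tau\|S(\tau)z\|_{\V_{\sigma_*}}^q.
\]
Taking $\tau=4^{-j}$, we see that the part of $z$ with frequencies $|k|\leq2^j$ has $\V_{\sigma_*}$-norm at most $C2^{2j/q}\Gamma(z)^{1/q}$. Summation over dyadic shells yields
\begin{equation}\label{trace}
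\|z\|_{\V_{b'}}^q\leq C_{b'}\Gamma(z)\qquad\text{for every }b'<\sigma_*-2/q.
\end{equation}

Thus both terms in the infimum defining $\Lambda$ have compact sublevel sets. It follows that the infimum is attained when finite and that $\Lambda$ is lower semicontinuous. Since $q\geq2m$, \eqref{trace} with $b'=-1$ gives (G1). In case (i), the lower bound for $\Lambda$ follows from \eqref{trace} with $b'=\sigma$, and the upper bound from the choice $z=0$. In case (ii), the stated properties follow from \eqref{trace} with some $b'>b$, from $M(k)\to\infty$, and again from the choice $z=0$.

\step{III}{The function $\Theta$.}
For $y=v+z$, put
\[
\mathsf d(v,y):=\|M^{1/2}v\|_{\V}^2+\|y\|_p^p+\int\|\delta_hy\|_p^p\,\nu(\mathrm dh),\qquad\mathsf e:=1+\mathsf d(v,y)+\|z\|_{\K}^q.
\]
Clearly $\lambda(y)\leq C\mathsf e$. We claim that $\lambda(P_N^\perp y)\leq\epsilon_N'\mathsf e$ for a positive sequence $\epsilon_N'\to0$ independent of $v$ and $z$.

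For the $\V_\sigma$-norm, this follows from $\sigma\leq1$, $M(k)\to\infty$ and the compact embedding in \eqref{Kprop}. For the $\mathrm L^p$-norm, let $T_jy$ be the average of $y(\cdot+h)$ with respect to the normalized restriction of $\nu$ to $\{|h|>1/j\}$. By Jensen's inequality,
\[
\|y-T_jy\|_p^p\leq\nu(|h|>1/j)^{-1}\,\mathsf d(v,y).
\]
The operator $T_j$ is a convolution with an integrable function on $\T^d$, so it is compact on $\LL^p$. Hence $P_N^\perp T_j\to0$ in operator norm as $N\to\infty$. The claim follows on writing $P_N^\perp y=P_N^\perp(y-T_jy)+P_N^\perp T_jy$ and choosing first $j$ and then $N$ large.

Now define the lower semicontinuous function
\begin{equation}\label{Theta}
\Theta(y):=c_0\Big(\lambda(y)+\sup_N\frac{\lambda(P_N^\perp y)}{\epsilon_N'}\Big).
\end{equation}
It satisfies (G2). With $\kappa$ from Lemma \ref{key}, we fix $c_0>0$ so small that
\begin{equation}\label{Thetabd}
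\Theta(y)\leq1+\kappa\,\mathsf d(v,y)+\tfrac12\|z\|_{\K}^q\qquad\text{whenever }y=v+z.
\end{equation}

\step{IV}{The energy estimate.}
Let $y=v_0+z_0$ with $[v_0]_2$ and $\Gamma(z_0)$ finite, and put
\[
Z(s):=S(s-t)z_0+\int_t^sS(s-\tau)\dd L(\tau).
\]
The Markov property of $Z$ and the definition of $\Gamma$ give
\begin{equation}\label{resolv}
e^{-(s-t)}\E\Gamma(Z(s))+\int_t^se^{-(\tau-t)}\E\|Z(\tau)\|_{\K}^q\dd\tau=\Gamma(z_0).
\end{equation}
In particular, $\int_t^T\|Z\|_{\K}^q\dd s<\infty$ almost surely. For such a path, consider the ordinary differential equation in $\HH_n$
\[
v_n'+\cA v_n+P_n\cN(y_n)=P_nf,\qquad y_n:=v_n+Z,\qquad v_n(t)=P_nv_0.
\]

We test this equation with $v_n$ and apply Lemma \ref{key} to $(y_n,0,v_n)$. Next, we apply $\delta_h$ to the equation and test with $\delta_hv_n$. Since $\cN$ commutes with translations, Lemma \ref{key} applied to $(y_n(\cdot+h),y_n,\delta_hv_n)$ gives
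\begin{align*}
&\frac12\frac{\mathrm d}{\mathrm ds}\|\delta_hv_n\|^2+\kappa\big(\|\delta_hv_n\|_{\V}^2+\|\delta_hy_n\|_p^p\big)\\
&\qquad\leq C\|\delta_hv_n\|^2+C(1+\|y_n\|_p)^{p-2}\|\delta_hZ\|_p^2+(\delta_hP_nf,\delta_hv_n).
\end{align*}
We integrate this against $\nu$. If $\iota=1$, we also take $h$ along the $i$-th axis, discard $\|\delta_hy_n\|_p^p$, use $\|\delta_hZ\|_p\leq|h|\|\partial_iZ\|_p$, divide by $|h|^2$ and let $h\to0$. The sum of all these inequalities is
\[
\frac12\frac{\mathrm d}{\mathrm ds}[v_n]_2^2+\kappa\,\mathsf d(v_n,y_n)\leq C[v_n]_2^2+C(1+\|y_n\|_p)^{p-2}[Z]_p^2+(f,Mv_n).
\]
Since $\|Mv_n\|\leq C\|M^{1/2}v_n\|_{\V}$, Young's inequality bounds the last two terms by $\frac\kappa2\mathsf d(v_n,y_n)+C(1+\|Z\|_{\K}^p)$.

Let $\rho_n:=(1+[v_n]_2^2)^m$. Using $q=pm$ and Young's inequality again, we find a constant $K_0\geq1$ such that
\[
\rho_n'+\kappa\,\mathsf d(v_n,y_n)\leq C\rho_n+C\rho_n^{1-1/m}\|Z\|_{\K}^p\leq K_0\rho_n+\tfrac12\|Z\|_{\K}^q.
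\]
Consequently $v_n$ exists on $[t,T]$, and
\begin{equation}\label{pathest}
e^{-K_0(s-t)}\Big(\rho_n(s)+\kappa\int_t^s\mathsf d(v_n,y_n)\dd\tau\Big)\leq(1+[v_0]_2^2)^m+\frac12\int_t^se^{-(\tau-t)}\|Z\|_{\K}^q\dd\tau.
\end{equation}

\step{V}{Passage to the limit.}
By \eqref{pathest}, $(v_n)$ is bounded in $\mathrm L^\infty(t,T;\HH)\cap\mathrm L^2(t,T;\V)\cap\mathrm L^p(t,T;\LL^p)$. By the equation, $(v_n')$ is bounded in $\mathrm L^{p/r}(t,T;\V_{-l})$ for $l>1+d/2$. The Aubin-Lions-Simon theorem \cite{Si} provides a subsequence which converges to some $v$ in $\mathrm C([t,T];\V_{-1})\cap\mathrm L^2(t,T;\HH)$. By interpolation it also converges in $\mathrm L^r((t,T)\times\T^d)$, which suffices to pass to the limit in $\cN$.

Thus $Y:=v+Z$ satisfies \eqref{state}. By pathwise uniqueness the whole sequence converges, so $Y$ is adapted. By lower semicontinuity and Fatou's lemma, \eqref{pathest} holds for $(v,Y)$. Taking expectations and adding \eqref{resolv}, we obtain
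\begin{align*}
&\E\bigg[(1+[v(s)]_2^2)^m+\Gamma(Z(s))+\int_t^s\Big(\kappa\,\mathsf d(v,Y)+\tfrac12\|Z\|_{\K}^q\Big)\dd\tau\bigg]\\
&\qquad\leq e^{K_0(s-t)}\big((1+[v_0]_2^2)^m+\Gamma(z_0)\big).
\end{align*}
The process $Y$ does not depend on the splitting of $y$. We use \eqref{Lambda} and \eqref{Thetabd} on the left and minimize over the splittings on the right. Since $\Lambda\geq1$, this gives (G3) with $K=K_0+1$.
\end{proof}

\begin{proposition}[Continuous dependence]\label{ctsdep}
Let $(\Lambda,\Theta)$ be a Lyapunov gauge. Let $Y_1,Y_2$ be the solutions starting from $y_1,y_2\in\X$ at time $t$, with the same control. For every $\eta>0$ there is $C_\eta$, independent of these data and of $s\in[t,T]$, such that
\begin{align}
\E\|Y_1(s)-Y_2(s)\|_-&\leq\eta\big(\Lambda(y_1)+\Lambda(y_2)\big)+C_\eta\|y_1-y_2\|_-,\label{dep1}\\
\E\|Y_1(s)-y_1\|_-&\leq\eta\Lambda(y_1)+C_\eta\sqrt{s-t}.\label{dep2}
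\end{align}
\end{proposition}

\begin{proof}
By Lemma \ref{basic}(i) and (G3), we have $\E\|P_N^\perp Y_i(s)\|_-\leq CN^{-1}\Lambda(y_i)$ for all $s\in[t,T]$. The noise cancels in $Y_1-Y_2$. Hence \eqref{defect}, Gronwall's inequality and (G3) give
\[
\E\|P_N(Y_1(s)-Y_2(s))\|^2\leq C\|P_N(y_1-y_2)\|^2+C\epsilon_N^{2/p}\big(\Lambda(y_1)+\Lambda(y_2)\big).
\]
Taking square roots and choosing $N$ large proves \eqref{dep1}.

For fixed $N$, the norm of the integrand in \eqref{state} is at most $C_N(1+\|Y_1\|_p^{p-1})$. For any $\eta'>0$, this is at most $\eta'\Theta(Y_1)+C_{N,\eta'}$. Also $\E\|P_N(L(s)-L(t))\|\leq C_N\sqrt{s-t}$. Choosing $N$ large and then $\eta'$ small proves \eqref{dep2}.
\end{proof}

\section{Value function and the comparison principle}\label{sec5}
Fix a gauge, and let $\Psi\in\{\Lambda,\Xi\}$. Let $I$ be a compact interval, and let $(G_a)$ be a family of real functions on $I\times\{\Psi<\infty\}$. We call the family \emph{$\Psi$-tame} if $|G_a|\leq o(\Psi)$ and it is equicontinuous on every set $I\times\{\Psi\leq R\}$. In that case, for every $\eta>0$ there is $C_\eta$ such that
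\begin{equation}\label{tame}
|G_a(t,y)-G_a(s,x)|\leq\eta\big(\Psi(y)+\Psi(x)\big)+C_\eta\big(|t-s|+\|y-x\|_-\big).
\end{equation}
Indeed, if $\Psi(y)+\Psi(x)$ is large, the growth bound suffices. Otherwise both points lie in a fixed compact set. There the family is bounded and uniformly equicontinuous, and we use $\Psi\geq1$.

We say that \emph{the costs are tame} if $\ell$ is Borel, $\{\ell(\cdot,a)\}_{a\in\U}$ is $\Xi$-tame, and $g$ is $\Lambda$-tame.

\subsection{The dynamic programming principle}
\begin{proposition}\label{DPP}
Let $(\Lambda,\Theta)$ be a Lyapunov gauge for which the costs are tame. Then $\cV$ is $\Lambda$-tame on $[0,T]\times\X$. For $0\leq t\leq\tau\leq T$ and $y\in\X$,
\begin{equation}\label{dpp}
\cV(t,y)=\inf_{a\in\mathscr U_t}\E\bigg[\int_t^\tau\ell(Y(s),a(s))\dd s+\cV(\tau,Y(\tau))\bigg].
\end{equation}
\end{proposition}

\begin{proof}
By (G3), $|J(t,y;a)|\leq C\Lambda(y)$. Applying \eqref{tame} to $\ell$ and $g$, and then using (G3) and \eqref{dep1}, we get for every $\eta>0$
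\begin{equation}\label{Jcont}
|J(t,y;a)-J(t,x;a)|\leq\eta\big(\Lambda(y)+\Lambda(x)\big)+C_\eta\|y-x\|_-.
\end{equation}
The same bound holds for $\cV$. In particular $\cV(t,\cdot)$ is Borel, and the choice $x=0$ gives $|\cV|\leq o(\Lambda)$.

Write a path in $\Omega_t$ as $(\omega_1,\omega_2)$, where $\omega_1$ is its restriction to $[t,\tau]$ and $\omega_2\in\Omega_\tau$ is its increment after $\tau$. These two parts are independent. For $a\in\mathscr U_t$, the restriction $a^{\omega_1}$ of $a(\cdot,\omega_1,\cdot)$ to $[\tau,T]$ belongs to $\mathscr U_\tau$. Moreover, $Y(\tau)$ is almost surely a Borel function of $\omega_1$ with values in $\X$. Pathwise uniqueness and Fubini's theorem give
\begin{equation}\label{tower}
J(t,y;a)=\E\bigg[\int_t^\tau\ell(Y(s),a(s))\dd s+J(\tau,Y(\tau);a^{\omega_1})\bigg].
\end{equation}
This proves the inequality $\geq$ in \eqref{dpp}.

For the converse, let $\eps>0$. By \eqref{Jcont} and the compactness of the sublevel sets of $\Lambda$, there is a countable Borel partition $(O_j)$ of $\X$ such that every $J(\tau,\cdot\,;a')$ oscillates by at most $\eps$ on each $O_j$. Choose $a_j\in\mathscr U_\tau$ which is $\eps$-optimal at one point of $O_j$. It is then $3\eps$-optimal on all of $O_j$. Given $a\in\mathscr U_t$, use $a$ before time $\tau$, and use $a_j(\cdot,\omega_2)$ afterwards on the event $\{Y(\tau)\in O_j\}$. Applying \eqref{tower} to this control gives the inequality $\leq$ up to $3\eps$.

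Finally, \eqref{dpp} implies
\[
|\cV(t,y)-\cV(\tau,y)|\leq\sup_a\E\bigg[\int_t^\tau|\ell(Y,a)|\dd s+|\cV(\tau,Y(\tau))-\cV(\tau,y)|\bigg].
\]
By $|\ell|\leq o(\Xi)$, (G3), \eqref{Jcont} and \eqref{dep2}, the right hand side is at most $\eta\Lambda(y)+C_\eta\sqrt{\tau-t}$ for every $\eta>0$. Hence $\cV$ is $\Lambda$-tame.
\end{proof}

\subsection{Viscosity solution}
A \emph{test pair} consists of a positive function $\hh\in\mathrm C^1(0,T)$ and a function $\varphi(t,y)=\widehat\varphi(t,P_Ny)$. Here $N$ is arbitrary, $\widehat\varphi\in\mathrm C^2((0,T)\times\HH_N)$, and the second derivatives of $\widehat\varphi$ are bounded and uniformly continuous on $I\times\HH_N$ for every compact $I\subset(0,T)$. If $\Xi(y)<\infty$, all terms of
\[
\cH\varphi(t,y):=\varphi_t(t,y)+\cI\varphi(t,y)-\langle\cA y+\cN(y),\D\varphi(t,y)\rangle+F(t,y,\D\varphi(t,y))
\]
are classically defined.

\begin{definition}\label{visc}
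A function $u:(0,T]\times\X\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB}, relative to the gauge, if it is upper semicontinuous on every set $(0,T]\times\{\Lambda\leq R\}$, if $u(T,\cdot)\leq g$, and if the following holds for some $K\geq1$. Whenever $(\hh,\varphi)$ is a test pair and $u-\varphi-\hh\Lambda$ attains its maximum over $(0,T)\times\X$ at $(t,y)$, we have $\Theta(y)<\infty$ and
\begin{equation}\label{sub}
\cH\varphi(t,y)+\hh'(t)\Lambda(y)+\hh(t)\big(K\Lambda(y)-K^{-1}\Theta(y)\big)\geq0.
\end{equation}

A \emph{viscosity supersolution} is lower semicontinuous on the same sets and satisfies $u(T,\cdot)\geq g$. At every global minimum $(t,y)$ of $u-\varphi+\hh\Lambda$, we require $\Theta(y)<\infty$ and
\begin{equation}\label{super}
\cH\varphi(t,y)-\hh'(t)\Lambda(y)-\hh(t)\big(K\Lambda(y)-K^{-1}\Theta(y)\big)\leq0,
\end{equation}
again for some fixed $K\geq1$. A \emph{viscosity solution} has both properties.
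\end{definition}

The condition $\Theta(y)<\infty$ plays the role of the condition $y\in\V_2$ in \cite{GSS,GM}. The expression $K\Lambda-K^{-1}\Theta$ stands for an upper bound of the generator applied to $\Lambda$. Both inequalities become weaker when $K$ increases.

\begin{remark}\label{consistent}
Under the hypotheses of \cite[Theorem 6.1]{GM}, the embedding $\V\subset\LL^p$ is compact. Hence $\Lambda=(1+\|y\|_{\V}^2)^m$ and $\Theta=\Lambda+\|y\|_{\V_2}^2$ form a gauge for $\sigma=1$ and $m>p/2$. Lemma \ref{key}, applied to $y$ and to its difference quotients, gives
\[
(\cA y+\cN(y),(\I+\A)y)\geq\kappa\|y\|_{\V_2}^2-C\|y\|_{\V}^2,\qquad y\in\V_2.
\]
It follows that the terms which $\hh\Lambda$ contributes to the viscosity inequalities of \cite{GM} are at most $\hh'\Lambda+\hh(K\Lambda-K^{-1}\Theta)$ for large $K$. Thus sub- and supersolutions in the sense of \cite{GM} are also such in the sense of Definition \ref{visc}. Theorem \ref{comparison} therefore contains the uniqueness assertion of \cite[Theorem 6.1]{GM}.
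\end{remark}

\subsection{Comparison principle}
The next theorem does not use (G3).

\begin{theorem}\label{comparison}
Assume \eqref{range} and Hypothesis \ref{hypf}. Let $(\Lambda,\Theta)$ be a gauge for which the costs are tame. Let $u$ be a viscosity subsolution and $w$ a viscosity supersolution of \eqref{HJB}, with $u\leq o(\Lambda)$ and $-w\leq o(\Lambda)$. Then $u\leq w$ on $(0,T]\times\X$.
\end{theorem}

\begin{proof}
\step{I}{Penalization.}
Suppose that $u>w$ at some point. Choose $K$ which serves for both functions, and set
\[
\hh(t)=\delta e^{(K+1)(T-t)},\qquad\widetilde u=u-\hh\Lambda-\frac\delta t,\qquad\widetilde w=w+\hh\Lambda+\frac\delta t.
\]
Fix $\delta>0$ so small that $\mathfrak m:=\sup(\widetilde u-\widetilde w)>0$. Both $\widetilde u$ and $-\widetilde w$ are at most $C-\frac\delta2\Lambda-\frac\delta t$. By semicontinuity, their superlevel sets are compact subsets of $(0,T]\times\V_-$.

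\step{II}{Reduction to a finite-dimensional space.}
Choose $N=N_n\geq n$ and $\theta_n\geq n$ such that
\begin{equation}\label{params}
n\,\epsilon_{N_n}^{2/p}\to0,\qquad\sqrt n\,\omega_f(\theta_n^{-1/2})\to0\qquad\text{as }n\to\infty.
\end{equation}
Give $\R\times\HH_N$ the Euclidean norm $(\theta_nt^2+n\|\xi\|^2)^{1/2}$, and define
\[
U(t,\xi):=\max_{P_Ny=\xi}\widetilde u(t,y),\qquad W(t,\xi):=\min_{P_Ny=\xi}\widetilde w(t,y).
\]
We set $U=-\infty$ and $W=+\infty$ if $t\notin(0,T]$ or if there is no such $y\in\X$. The superlevel sets of $U$ and $-W$ are continuous images of those of $\widetilde u$ and $-\widetilde w$, so they are compact.

Apply Lemma \ref{maxpr} with an accuracy which is small enough in terms of $n$. We obtain test pairs $(\hh,\varphi)$ and $(\hh,\psi)$, depending on $n$, such that $\widetilde u-\varphi$ has a global maximum at a point $(t_n,y_n)$ and $\widetilde w-\psi$ has a global minimum at a point $(s_n,x_n)$. With $\phi_n:=P_N(y_n-x_n)$, they satisfy
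\begin{gather}
\widetilde u(t_n,y_n)-\widetilde w(s_n,x_n)-\frac n2\|\phi_n\|^2-\frac{\theta_n}2|t_n-s_n|^2\geq\mathfrak m-\frac1n,\label{c1}\\
|\varphi_t(t_n,y_n)-\psi_t(s_n,x_n)|+|\cI\varphi(t_n,y_n)-\cI\psi(s_n,x_n)|\leq\frac1n,\label{c2}\\
\|\D\varphi(t_n,y_n)-n\phi_n\|_{\mathrm C^2(\T^d)}+\|\D\psi(s_n,x_n)-n\phi_n\|_{\mathrm C^2(\T^d)}\leq\frac1n.\label{c3}
\end{gather}
For \eqref{c3}, we used the equivalence of norms on $\HH_N$. For \eqref{c2}, we used Taylor's formula and $\int\|P_Ne\|^2\,\Pi(\mathrm de)<\infty$. They bound the difference of the $\cI$-terms by
\[
C_N\sup_e\|\D^2\varphi(t_n,y_n+e)-\D^2\psi(s_n,x_n+e)\|.
\]

\step{III}{Convergence of the contact points.}
By \eqref{c1}, the points $(t_n,y_n)$ and $(s_n,x_n)$ stay in a compact set, and the two penalty terms are bounded. Pass to a subsequence along which both points converge. Since $|t_n-s_n|\to0$, $\|\phi_n\|\to0$ and $N_n\to\infty$, they have the same limit $(\bar t,\bar y)$. By semicontinuity,
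\[
\limsup_n\big(\widetilde u(t_n,y_n)-\widetilde w(s_n,x_n)\big)\leq(\widetilde u-\widetilde w)(\bar t,\bar y)\leq\mathfrak m.
\]
Comparing with \eqref{c1}, we get $(\widetilde u-\widetilde w)(\bar t,\bar y)=\mathfrak m>0$ and
\begin{equation}\label{c4}
n\|\phi_n\|^2+\theta_n|t_n-s_n|^2+\|y_n-x_n\|_-\to0.
\end{equation}
The terminal conditions force $\bar t<T$. Hence $t_n,s_n<T$ for large $n$.

\step{IV}{The viscosity inequalities.}
Apply \eqref{sub} with $\varphi+\delta/t$ and \eqref{super} with $\psi-\delta/t$. We find that $R_n:=\Xi(y_n)+\Xi(x_n)$ is finite. Since $\hh'+K\hh=-\hh$ and $\hh\geq\delta$,
\[
\frac\delta KR_n\leq\cH\varphi(t_n,y_n)-\cH\psi(s_n,x_n).
\]
By \eqref{c3} and (G2), replacing both gradients by $n\phi_n$ in the drift terms and in $F$ changes the right hand side by at most $CR_n/n$. Together with \eqref{c2}, this gives
\begin{align*}
\frac\delta KR_n&\leq\frac CnR_n-n\langle\cA(y_n-x_n)+\cN(y_n)-\cN(x_n),\phi_n\rangle\\
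&\quad+n\|\phi_n\|\,\omega_f(|t_n-s_n|)+\sup_{a\in\U}|\ell(y_n,a)-\ell(x_n,a)|.
\end{align*}
We now use \eqref{defect}, and \eqref{tame} with $\eta=\delta/(2K)$. Since $|t_n-s_n|\leq\theta_n^{-1/2}$ for large $n$, we arrive at
\[
\Big(\frac\delta{2K}-\frac Cn-Cn\,\epsilon_{N_n}^{2/p}\Big)R_n\leq Cn\|\phi_n\|^2+\sqrt n\|\phi_n\|\cdot\sqrt n\,\omega_f(\theta_n^{-1/2})+C_\eta\|y_n-x_n\|_-.
\]
The constants do not depend on $n$. By \eqref{params} and \eqref{c4}, the right hand side tends to zero and the bracket tends to $\delta/(2K)$. This contradicts $R_n\geq2$.
\end{proof}

\section{Existence and uniqueness of viscosity solutions}\label{sec6}

\begin{theorem}\label{main}
Let $d\geq2$, and assume \eqref{range} and Hypothesis \ref{hypf}. Let $L$ be a centred, square integrable L\'evy process in $\V_{-n_0}$.
\begin{itemize}
\item[(i)] For every Lyapunov gauge for which the costs are tame, $\cV$ is the unique viscosity solution $u$ of \eqref{HJB} on $(0,T]\times\X$ with $|u|\leq o(\Lambda)$.
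\item[(ii)] Under Hypothesis \ref{hypcost}\textup{(A)}, part \textup{(i)} applies to the gauge of Proposition \ref{construct}\textup{(i)} for every sufficiently large $m$, and $\X=\V_\sigma$. The function $\cV$ is weakly sequentially continuous on $[0,T]\times\V_\sigma$ and has polynomial growth. It is the only function of polynomial growth which is a viscosity solution for all large $m$.
\item[(iii)] Under Hypothesis \ref{hypcost}\textup{(B)}, let $\mathcal K$ be any compact subset of $\HH$. Then part \textup{(i)} applies to the gauge of Proposition \ref{construct}\textup{(ii)} for every sufficiently large $m$, and $\V\cup\mathcal K\subset\X\subset\V_b$. In particular, the HJB equation determines $\cV$ at every point of $(0,T]\times\HH$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} Uniqueness follows from Theorem \ref{comparison}. By Proposition \ref{DPP}, $\cV$ has the required continuity and growth, and $\cV(T,\cdot)=g$. It remains to prove the two viscosity inequalities.

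Let $(\hh,\varphi)$ be a test pair. Suppose that $(t_0,y_0)$ is a global maximum of $\cV-\varphi-\hh\Lambda$ (case $+$) or a global minimum of $\cV-\varphi+\hh\Lambda$ (case $-$). Put
\[
G_a(t,y):=\varphi_t+\cI\varphi-\langle\cA y+\cN(y)-f(t,a),\D\varphi\rangle+\ell(y,a),
\]
so that $\cH\varphi=\inf_aG_a$. Let $I\subset(0,T)$ be a compact neighbourhood of $t_0$. The first derivatives of $\varphi$ grow at most linearly, so $|G_a-\ell|\leq C(1+\|y\|_p^p)$ for $t\in I$. The family $G_a-\ell(\cdot,a)$ is also equicontinuous on $I\times\G$. By Lemma \ref{basic}(ii), $(G_a)$ is $\Xi$-tame.

\step{I}{An averaged inequality.}
In case $+$, let $a_\eps\equiv a$ be an arbitrary constant control. In case $-$, let $a_\eps$ be $\eps^2$-optimal in \eqref{dpp} on $[t_0,t_0+\eps]$. Let $Y_\eps$ be the corresponding solution from $(t_0,y_0)$, and write
\[
\mathsf A_\eps[\,\cdot\,]:=\frac1\eps\,\E\int_{t_0}^{t_0+\eps}\cdot\,\dd s,\qquad G^\eps(s):=G_{a_\eps(s)}(s,Y_\eps(s)).
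\]
It\^o's formula for the finite-dimensional semimartingale $P_NY_\eps$ gives
\[
\E\varphi(t_0+\eps,Y_\eps(t_0+\eps))-\varphi(t_0,y_0)+\eps\,\mathsf A_\eps[\ell(Y_\eps,a_\eps)]=\eps\,\mathsf A_\eps[G^\eps].
\]
The martingale terms have mean zero because $\D^2\varphi$ is bounded, $P_NL$ is square integrable, and $\sup_s\E\|P_NY_\eps(s)\|^2<\infty$.

Combining this identity with \eqref{dpp} and the extremal property of $(t_0,y_0)$, we obtain in the respective cases
\[
0\leq\eps^2\pm\eps\,\mathsf A_\eps[G^\eps]+\hh(t_0+\eps)\,\E\Lambda(Y_\eps(t_0+\eps))-\hh(t_0)\Lambda(y_0).
\]
With (G3), it follows that, as $\eps\to0$,
\begin{equation}\label{avg}
\hh(t_0+\eps)\,\mathsf A_\eps[\Theta(Y_\eps)]\leq\pm\mathsf A_\eps[G^\eps]+\big(\hh'(t_0)+K\hh(t_0)\big)\Lambda(y_0)+o(1).
\end{equation}

\step{II}{The contact point satisfies $\Theta(y_0)<\infty$.}
By (G3), $\mathsf A_\eps[\Theta(Y_\eps)]$ is finite for each $\eps$, and $\mathsf A_\eps[\Lambda(Y_\eps)]$ is bounded. Since $|G_a|\leq o(\Xi)$ and $\hh(t_0)>0$, \eqref{avg} shows that $\mathsf A_\eps[\Theta(Y_\eps)]$ stays bounded as $\eps\to0$.

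By \eqref{dep2}, $\mathsf A_\eps[\|Y_\eps-y_0\|_-]\to0$. If $R<\Theta(y_0)$, then $\Theta>R$ in a neighbourhood of $y_0$, by lower semicontinuity. Markov's inequality therefore gives
\begin{equation}\label{lscTheta}
\Theta(y_0)\leq\liminf_{\eps\to0}\mathsf A_\eps[\Theta(Y_\eps)]<\infty.
\end{equation}

\step{III}{Passage to the limit.}
We may now apply \eqref{tame} with $x=y_0$:
\[
\mathsf A_\eps\big[|G^\eps-G_{a_\eps}(t_0,y_0)|\big]\leq\eta\big(\mathsf A_\eps[\Xi(Y_\eps)]+\Xi(y_0)\big)+C_\eta\big(\eps+\mathsf A_\eps[\|Y_\eps-y_0\|_-]\big).
\]
Letting $\eps\to0$ and then $\eta\to0$, we see that the left hand side tends to zero.

In case $+$, we insert this and \eqref{lscTheta} into \eqref{avg} and take the infimum over $a\in\U$. In case $-$, we do the same and use $G_{a_\eps(s)}(t_0,y_0)\geq\cH\varphi(t_0,y_0)$ instead. In both cases,
\[
\hh(t_0)\Theta(y_0)\leq\pm\cH\varphi(t_0,y_0)+\big(\hh'(t_0)+K\hh(t_0)\big)\Lambda(y_0).
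\]
Since $K\geq1$, this implies \eqref{sub} and \eqref{super}, respectively.

\medskip\noindent
\textbf{Proof of (ii) and (iii).} Take $m$ so large that Proposition \ref{construct} applies and $2m>k$. By Lemma \ref{basic}(ii) and the lower bounds for $\Lambda$, the running cost is $\Xi$-tame and $|g|\leq o(\Lambda)$.

In (ii), convergence within a sublevel set of $\Lambda$ is weak convergence in $\V_\sigma$. In (iii), it is norm convergence in $\V_b$. In both cases $g$ is therefore $\Lambda$-tame, and (i) applies. For the remaining assertions of (ii), note that $\cV$ is $\Lambda$-tame for one fixed $m$, and that any function $u$ of polynomial growth satisfies $|u|\leq o(\Lambda)$ for all large $m$.
\end{proof}

We finally show that the noise assumptions cannot be weakened for homogeneous Wiener noise. For $b\geq0$, put $\mathsf T_b:=\Tr((\I+\A)^{b-1}\Q)\in[0,\infty]$, computed in a trigonometric eigenbasis of $\A$.

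\begin{theorem}\label{sharp}
Assume \eqref{range} and Hypothesis \ref{hypf}. Let $L$ be a Wiener process in $\V_{-n_0}$ whose law is invariant under the translations of $\T^d$. Let $t<T$, $y\in\HH$ and $a\in\mathscr U_t$.
\begin{itemize}
\item[(i)] Condition \textup{(N)} holds if and only if $\mathsf T_\sigma<\infty$. For $\sigma>0$, condition \textup{(N$_+$)} holds if and only if $\mathsf T_{\sigma_0}<\infty$ for some $\sigma_0>\sigma$.
\item[(ii)] If $\mathsf T_0=\infty$, then \eqref{model} has no solution. This remains true if $\mathrm L^p(t,T;\LL^p)$ is replaced by $\mathrm L^r(t,T;\LL^r)$ in Definition \ref{defsol}.
\item[(iii)] If $\mathsf T_0<\infty$ and $\Tr\Q=\infty$, then $\int_t^T\|\nabla Y(s)\|^2\dd s=\infty$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
We use three facts about Gaussian fields.
\begin{itemize}
\item[(a)] For each $s>0$, It\^o's isometry shows that $\E\|Z_0(s)\|_{\V_b}^2$ is comparable to $\mathsf T_b$.
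\item[(b)] Let $\zeta=(\I+\A)^{b/2}P_NZ_0(s)$. The value of $\zeta$ at a point is a centred Gaussian vector in $\R^d$ whose law does not depend on the point. Hence, for $1\leq q<\infty$, the quantity $(\E\|\zeta\|_q^q)^{1/q}$ is comparable to $(\E\|\zeta\|^2)^{1/2}$, uniformly in $N$.
\item[(c)] If a measurable seminorm of a Gaussian vector is finite with positive probability, then it has all moments. This is the zero-one law combined with Fernique's theorem \cite{Bo}.
\end{itemize}

\medskip\noindent
\textbf{Proof of (i).} If $\mathsf T_b<\infty$, then (a), (b) and Fatou's lemma show that $Z_0(1)$ has all moments in $\HH^{b,p}\subset\V_b\cap\LL^p$. The converse implications follow from (a).

\medskip\noindent
\textbf{Proof of (ii).} Suppose that $Y\in\mathrm L^r(t,T;\LL^r)$ satisfies \eqref{state}, and let $Z(s)=\int_t^sS(s-\tau)\dd L(\tau)$. Then
\[
Z(s)=Y(s)-S(s-t)y-\int_t^sS(s-\tau)\big[f(\tau,a(\tau))-\cN(Y(\tau))\big]\dd\tau.
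\]
Let $\rho=2d/(2d-1)$. The $\mathrm L^1$--$\mathrm L^\rho$ bounds for the heat kernel and its gradient, and the boundedness of the Leray projection on $\mathrm L^\rho$, give
\[
\|S(\tau)\cN(x)\|_\rho\leq C\tau^{-3/4}(1+\|x\|_r^r),\qquad0<\tau\leq T.
\]
Hence $Z\in\mathrm L^1(t,T;\LL^\rho)$ almost surely. By Fubini's theorem and (c), $\E\|Z(s)\|_\rho<\infty$ for some $s>t$. Thus $\sup_N\E\|P_NZ(s)\|_1<\infty$. Now (b) and (a) give $\mathsf T_0<\infty$, a contradiction.

\medskip\noindent
\textbf{Proof of (iii).} Use the proof of Proposition \ref{construct}(ii) with $\sigma=0$, $\mathcal K=\{y\}$ and $z_0=0$. It gives $Y-Z\in\mathrm L^2(t,T;\V)$ almost surely. If the enstrophy were finite with positive probability, then for some $s>t$ we would have $Z(s)\in\V$ with positive probability. By (c) and (a), this forces $\Tr\Q=\mathsf T_1<\infty$.
\end{proof}

\appendix

\section{A finite-dimensional maximum principle}
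The following lemma is used in Theorem \ref{comparison}. Its proof follows Jensen's argument \cite[Lemma A.3]{CIL}. We use Alexandrov's theorem, which says that a semiconvex function on $\R^n$ has a second order Taylor expansion almost everywhere \cite[Theorem A.2]{CIL}.

\begin{lemma}\label{maxpr}
Let $U,-W:\R^n\to[-\infty,\infty)$ have compact superlevel sets and not be identically $-\infty$. Put $\Phi(\xi,\zeta)=U(\xi)-W(\zeta)-\frac12|\xi-\zeta|^2$. For every $\eps\in(0,1]$ there are points $\xi,\zeta$ and smooth functions $\varphi,\psi$, whose Hessians are constant outside a compact set, such that
\begin{itemize}
\item[(i)] $U-\varphi$ has a global maximum at $\xi$, and $W-\psi$ has a global minimum at $\zeta$;
\item[(ii)] $\Phi(\xi,\zeta)\geq\sup\Phi-\eps$;
\item[(iii)] $|\D\varphi(\xi)-(\xi-\zeta)|+|\D\psi(\zeta)-(\xi-\zeta)|\leq3\eps$;
\item[(iv)] $\D^2\varphi(\xi+e)-\D^2\psi(\zeta+e)=6\eps\I$ for all $e\in\R^n$.
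\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
U^\sharp(c):=\max_\xi\big(U(\xi)-|\xi-c|^2\big),\qquad W_\flat(c):=\min_\zeta\big(W(\zeta)+|\zeta-c|^2\big).
\]
The functions $U^\sharp$ and $-W_\flat$ are finite, tend to $-\infty$ at infinity, and become convex on adding $|c|^2$. Since $\min_c(|\xi-c|^2+|\zeta-c|^2)=\frac12|\xi-\zeta|^2$, the difference $U^\sharp-W_\flat$ has maximum $\sup\Phi$, attained at some point $\bar c$. Put $G(c):=U^\sharp(c)-W_\flat(c)-\eps|c-\bar c|^2$. Then $G+3|\cdot|^2$ is convex.

\step{I}{Choice of a contact point.}
Let $\mathcal S$ be the set of global maximum points of the functions $c\mapsto G(c)-\pi\cdot c$ with $|\pi|\leq\eps$. Each of these functions attains its maximum. Comparison with the value at $\bar c$ shows that every $c_0\in\mathcal S$ satisfies
\begin{equation}\label{near}
|c_0-\bar c|\leq1,\qquad U^\sharp(c_0)-W_\flat(c_0)\geq\sup\Phi-\eps.
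\end{equation}
By semiconvexity, the slope $\pi=\pi(c_0)$ is unique, and
\[
-3|c-c_0|^2\leq G(c)-G(c_0)-\pi(c_0)\cdot(c-c_0)\leq0\qquad\text{for all }c.
\]
For $c_0,c_1\in\mathcal S$, these inequalities imply
\[
(\pi(c_1)-\pi(c_0))\cdot(c-c_1)\leq3|c-c_1|^2+3|c_1-c_0|^2\qquad\text{for all }c,
\]
and hence $|\pi(c_1)-\pi(c_0)|\leq6|c_1-c_0|$. Thus $\pi$ is a Lipschitz map of $\mathcal S$ onto a ball, so $\mathcal S$ is not a null set. We fix $c_0\in\mathcal S$ at which $U^\sharp$ has a second order Taylor polynomial $\mathsf P$.

\step{II}{Insertion of a smooth function.}
Let
\[
\vartheta(c):=G(c_0)+\pi(c_0)\cdot(c-c_0)+\eps|c-\bar c|^2+2\eps|c-c_0|^2.
\]
Then $|\D\vartheta(c_0)|\leq3\eps$ and $\D^2\vartheta=6\eps\I$. Moreover,
\[
U^\sharp(c)+2\eps|c-c_0|^2\leq W_\flat(c)+\vartheta(c),
\]
with equality at $c_0$. Near $c_0$, the polynomial $\mathsf P+\eps|\cdot-c_0|^2$ lies between $U^\sharp$ and $W_\flat+\vartheta$. Near any other point, and also outside a large ball, a constant lies between them. A finite partition of unity yields a smooth function $\chi$, constant outside a compact set, such that
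\[
U^\sharp\leq\chi\leq W_\flat+\vartheta,\qquad\text{with equalities at }c_0.
\]

\step{III}{Conclusion.}
Let $\xi$ attain $U^\sharp(c_0)$ and let $\zeta$ attain $W_\flat(c_0)$. Define
\[
\varphi(\xi+e):=\chi(c_0+e),\qquad\psi(\zeta+e):=(\chi-\vartheta)(c_0+e).
\]
Then (iv) holds, and (ii) follows from \eqref{near}. For all $e$,
\[
U(\xi+e)-|\xi-c_0|^2\leq U^\sharp(c_0+e)\leq\varphi(\xi+e),
\]
with equalities at $e=0$. The analogous inequality holds for $W$, which proves (i).

Finally, $c\mapsto U(\xi)-|\xi-c|^2-\chi(c)$ is maximal at $c_0$, so $\D\varphi(\xi)=2(\xi-c_0)$. Likewise $\D\psi(\zeta)=2(c_0-\zeta)$. These two vectors have mean $\xi-\zeta$ and difference $\D\vartheta(c_0)$, which proves (iii).
\end{proof}

\section{Examples of admissible noise}

\subsection{The noise of \texorpdfstring{\cite{GM}}{Gautam and Mohan}}
Let $L$ be a Wiener process, not necessarily homogeneous, with $\Tr((\I+\A)\Q)<\infty$. Then $Z_0(1)$ is Gaussian in $\V_2$, and $\V_2\subset\HH^{\sigma_0,p}$ for $\sigma_0=2-d(\frac12-\frac1p)$. We have $\sigma_0>1$ if $d=2$, or if $d=3$ and $r<5$. Hence the hypotheses of \cite[Theorem 6.1]{GM} imply Hypothesis \ref{hypcost}(A) with $\sigma=1$. If $d=3$ and $r\geq5$, then (N) still holds with $\sigma=1$, so enstrophy minimization is covered by Theorem \ref{main}(iii).

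\subsection{L\'evy processes with values in a Sobolev space}
Let $L$ be a centred L\'evy process in $\V_b$ with all moments. The Burkholder-Davis-Gundy and Doob inequalities give
\[
\E\|Z_0(1)\|_{\V_b}^q\leq C_q\,\E\|L(1)\|_{\V_b}^q,\qquad q\geq2.
\]
By the Sobolev embedding, (N) holds if $b\geq\max\{\sigma,d(\frac12-\frac1p)\}$. Condition (N$_+$) holds if $\sigma>0$ and $b>\sigma+d(\frac12-\frac1p)$. No exponential moment is needed.

\subsection{Cylindrical L\'evy noise}
Let $(e_j)$ be a real trigonometric orthonormal basis of $\HH$, with $(\I+\A)e_j=\varrho_je_j$. Let $(L_j)$ be independent copies of a centred real L\'evy process with all moments, and put
\[
L=\sum_j\varrho_j^{-\gamma/2}L_je_j,\qquad\gamma>\frac d2-1.
\]
This process is square integrable in $\V_{-1}$. For deterministic $\phi_j$ and $q\geq2$, Kunita's inequality \cite[Theorem 4.4.23]{Ap}, together with the Gaussian moment formula, gives
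\[
\E\Big|\sum_j\int_0^1\phi_j\dd L_j\Big|^q\leq C_q\Big(\sum_j\int_0^1\phi_j^2\dd s\Big)^{q/2}+C_q\sum_j\int_0^1|\phi_j|^q\dd s.
\]
Let $0<\sigma_0<\gamma+1-\frac d2$; in particular $\sigma_0<\gamma$. The $e_j$ are uniformly bounded. At each point of $\T^d$, the $q$-th moment of $(\I+\A)^{\sigma_0/2}P_NZ_0(1)$ is therefore at most
\[
C\Big(\sum_j\varrho_j^{\sigma_0-\gamma-1}\Big)^{q/2}+C\sum_j\varrho_j^{q(\sigma_0-\gamma)/2-1}<\infty,
\]
uniformly in $N$. Thus (N$_+$) holds for every $\sigma\in(0,1]$ with $\sigma<\gamma+1-\frac d2$.

\end{document}
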